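# Grokking at a Critical Norm: Transformers Provably Find Their Own Bayesian Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one prove that a Transformer groks, without assuming anything about where its training leads? We do so for a one-layer model in which positional softmax attention feeds a two-layer ReLU MLP. All weights are trained together by gradient flow on the square loss with weight decay, the hidden layer at a smaller learning rate. The label depends on $k$ of $T$ tokens. For every such rule and almost every product law on those tokens, $n=O(\log T)$ examples suffice, which is the optimal order. The network memorizes almost at once, and its test loss then stays no better than that of a constant predictor. When weight decay brings the scale of the hidden layer down to order $n/\sqrt T$, attention selects exactly the informative tokens and the network generalizes. This gives matching upper and lower bounds on the delay. With attention frozen, the same network fails at every width, norm and time unless $n$ is nearly linear in $T$.

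## 1 Introduction

A network that groks fits its training set long before it predicts well [1]. A complete explanation has to establish three facts about one training run: the network memorizes, it fails to generalize for a long time, and it then generalizes. The third is the hardest, because it asks where a nonconvex flow goes.

Hidajat, Stoll and An [2] propose that a Transformer waits because its attention has not yet found the informative tokens. In their account, memorization starves attention of gradient until weight decay has eroded the MLP. Their sufficiency theorem assumes that the MLP generalizes once attention is aligned. Their convergence theorem uses a penalty that already knows the informative positions, which they call a Bayesian ticket. They leave the joint dynamics open. In particular, they do not show that attention, once it moves, prefers informative tokens to distractors that help it memorize.

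We solve this problem for a minimal Transformer, with no oracle and no assumption on the trajectory. Our contributions are:

(i) **The Grokking Theorem** (§4). We prove memorization, the plateau, exact recovery of the informative positions, and generalization, all from $O(\log T)$ examples.

(ii) **The Critical Norm** (§4, §5). The transition occurs at hidden-layer scale $\Theta(n/\sqrt T)$. This gives a two-sided delay law with explicit dependence on sample size and context length.

(iii) **The Frozen-Attention Theorem** (§4.3). Without attention learning, the same network needs $\Omega(T/\log T)$ examples.

To our knowledge, this is the first end-to-end proof of grokking for a network with trained attention. Section 6 lists what the model leaves out.

## 2 Related Works

**Provable Grokking.** Liu et al. [3] relate grokking to the weight norm. For homogeneous networks, Lyu et al. [4] prove a delayed passage from a kernel predictor to a KKT point, with consequences for generalization in linear and matrix models. Boursier et al. [5] describe the slow drift along the zero-loss manifold. For modular addition, Mohamadi et al. [6] show that kernels fail and small-norm networks generalize. End-to-end results exist for ridge regression [7] and, without a long delay, for XOR clusters [8]. None of these theorems involves attention.

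**Attention as Variable Selection.** Edelman et al. [9] prove that bounded-norm Transformers represent sparse functions and have sample complexity logarithmic in $T$. That training finds such solutions is supported there by experiments. Convergence is known for specific targets such as token averaging [10] and single-location regression [11]. Here an arbitrary nonlinear rule is learned together with its support, from a fixed sample that has already been interpolated. One identity in Appendix B resembles the attention–MLP invariant of Tian et al. [12].

**Sparse Functions and Reweighted Kernels.** Generic biases are known to make sparse functions easy to learn [13]. Cornacchia et al. [14] use this to train two-layer networks layerwise from $\tilde O(T)$ examples. The closest mathematical precedents are kernel feature selection with a ridge penalty [15] and the reweighted kernel machines of Zhu et al. [16], which learn staircase functions from $T^\delta$ fresh examples per round. The derivative-norm statistic of [16] is essentially our attention gradient at equilibrium. We also borrow the idea that a high-dimensional kernel matrix is a structured matrix plus a multiple of the identity [17], and Ng's rotation-invariance argument [18].

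## 3 Preliminaries

### 3.1 Sparse Sequence Tasks

A sequence $s\in\mathcal V^T$ has independent tokens from a vocabulary of size $V\ge2$. A set $I$ of $k$ positions is *informative*, and the set $D$ of the others consists of *distractors*. Token $j\in I$ has law $\mu_j$ and each distractor has law $\mu$. All these laws have full support.

We call $u=s_I$ the *pattern* and write $\nu$ for its law. The label $y(u)$ is a one-hot vector that depends on each of the $k$ coordinates. The task $(V,k,y,\mu,\nu)$ is fixed as $T\to\infty$, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on it.

For $S\subseteq I$, let $P_S$ be the Hoeffding projection in $L^2(\nu)$. Its range consists of the functions of $u_S$ that are orthogonal to all functions of proper subsets of $S$.

**Definition 3.1 (Heredity).** A task is *hereditary* if $\{S:P_Sy\ne0\}$ contains every singleton and is closed under taking subsets.

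**Proposition 3.2.** *Every rule $y$ is hereditary for Lebesgue-almost every $(\mu_j)_{j\in I}$. The sum of $k$ tokens in a finite abelian group is hereditary for every common non-uniform token law. This includes modular addition and sparse parity.*

*Proof.* Consider the sets $S$ for which some mixed difference of $y$ in the coordinates of $S$ is not identically zero. They include the singletons and are closed under subsets. Now $P_Sy\ne0$ exactly when one such difference has nonzero mean over the other coordinates. For a nonzero difference, this mean is a polynomial in $(\mu_j)$ that is nonzero at some point masses, hence almost everywhere.

For a group sum, choose a nontrivial character $\chi$ with mean $\hat\chi\ne0$. The function $\prod_j\chi(u_j)$ is a linear functional of $y$, and its $S$-component is $\hat\chi^{k-|S|}\prod_{j\in S}(\chi(u_j)-\hat\chi)\ne0$. ∎

### 3.2 Attention and the MLP

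Token $a$ at position $j$ is embedded as a standard basis vector $e_{j,a}\in\mathbb R^{TV}$. A fixed query attends with weights $\alpha=\operatorname{softmax}(\ell)$, where $\ell\in\mathbb R^T$. The pooled vector is normalized, as in RMSNorm, and passed to a ReLU MLP of width $m$:

$$h(s)=\sum_j\alpha_je_{j,s_j},\qquad z(s)=\frac{h(s)}{\|h(s)\|},\qquad f(s)=\frac1{\sqrt m}A\,\sigma(Wz(s)).$$

Write $\beta=\alpha/\|\alpha\|_2$ and $w_j=\beta_j^2$. Then $w_j$ is the share of the MLP input that comes from position $j$, and $\sum_jw_j=1$.

### 3.3 Optimization

We draw $n$ independent examples. Let $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$ be the empirical and population means of $\|f-y\|^2$. The best constant predictor has test loss $\operatorname{Var}(y)>0$. Training is the gradient flow

$$\dot A=-\nabla_A\mathcal L,\quad\dot\ell=-\nabla_\ell\mathcal L,\quad\dot W=-\eta\nabla_W\mathcal L,\qquad \mathcal L=\tfrac12\mathcal L_{\rm train}+\tfrac\lambda2\big(\|A\|_F^2+\|W\|_F^2+\|\ell\|^2\big).$$

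It starts from $A=0$, $\ell=0$ and independent $N(0,R_0^2)$ entries in $W$.

At a ReLU kink, $\sigma'$ may take any value in $[0,1]$. Theorem 4.1 holds for every absolutely continuous solution of the resulting differential inclusion. The chain rule holds almost everywhere along a solution, because a pre-activation has zero derivative almost everywhere on its zero set.

## 4 The Grokking Theorem

### 4.1 The Critical Norm

Weight decay shrinks the initial hidden weights to scale $R(t)$. Define

$$R(t)=R_0e^{-\eta\lambda t},\qquad R_c=\frac n{\sqrt T},\qquad B(t)=\frac{R_c^2}{R(t)^2},\qquad p=\frac n{\log T}.$$

### 4.2 Memorization, Delay and Generalization

**Theorem 4.1 (Grokking Theorem).** *For every hereditary task there are constants $K,\gamma>0$ such that the following holds for every sufficiently large constant $C$. Suppose*

$$C\log T\le n\le T^{1/10},\quad m\ge T^C,\quad0<\lambda\le m^{-1/2},\quad0<\eta\le T^{-C},\quad R_0\ge2KR_c.$$

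*Let $t_-<t_+<t_{\max}$ be the times at which $R$ equals $KR_c$, $R_c/K$ and $m^{-1/5}$. With probability $1-o(1)$:*

1. ***Memorization.*** *There is $t_{\rm mem}\lesssim\frac n{R_0^2}\log\frac{R_0^2}{\lambda n}=o(1/\lambda)$ such that $\mathcal L_{\rm train}\le1/T$ on $[t_{\rm mem},t_{\max}]$.*
2. ***Plateau.*** *On $[0,t_-]$, $\max_j|\ell_j|\lesssim B(t)$ and $\mathcal L_{\rm test}\ge\operatorname{Var}(y)-T^{-1/3}$.*
3. ***Generalization.*** *On $[t_+,t_{\max}]$, $\mathcal L_{\rm test}\le K\sqrt{\log T/n}$ and $\min_{j\in I}w_j\ge\gamma$.*
4. ***Identification.*** *On the nonempty interval where $t\ge t_+$ and $B(t)\le p^{1/10}$,*
$$\ell_j\ge\tfrac12\log T-K\quad(j\in I),\qquad|\ell_j|\le1\quad(j\in D),$$
*and a fresh sequence is misclassified with probability at most $e^{-\gamma T}$.*

*Proof sketch.* Memorizing $n$ labels costs a squared readout norm of order $n/R^2$. Weight decay acts on this cost and keeps small residuals alive. At an informative position they add coherently and pull the logit with force $n^2/(TR^2)=B$. At a distractor they largely cancel. So there is a range of norms in which informative logits can move and distractor logits cannot (Lemma 5.1).

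In that range, no equilibrium memorizes (Lemma 5.2). A slowly decaying $R$ forces the flow to pass near an equilibrium, and a Lyapunov function preserves the resulting norm bound. Appendices A–D give the full proof.

**Remark 4.2.** Parts 1 and 2 hold for every $\eta\le1$. If $W$ is frozen at any time in $[t_+,t_{\max}]$, parts 1 and 3 hold at all later times. No large initialization is needed, since $R_0=1$ is allowed.

### 4.3 Implications

**Corollary 4.3 (Delay Law).** *In Theorem 4.1, the first time at which $\mathcal L_{\rm test}\le\operatorname{Var}(y)/2$ is*

$$t_{\rm grok}=\frac1{\eta\lambda}\Big(\log\frac{R_0\sqrt T}{n}+O(1)\Big).$$

*Proof.* By parts 2 and 3, this time lies in $[t_-,t_+]$. ∎

The order $\log T$ is optimal. If all tokens have the same law, the inputs say nothing about $I$ and the labels carry $O(n)$ bits. Identifying $I$ therefore requires $n\gtrsim\log T$.

The next theorem shows that norm decay cannot produce the transition without attention, even if the MLP learns features.

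**Theorem 4.4 (Frozen-Attention Theorem).** *Suppose all tokens have the same law and $\ell$ is held at $0$. For all $m,\lambda,\eta,R_0$ and $t$,*

$$\mathbb E\,\mathcal L_{\rm test}\ge\operatorname{Var}(y)-\frac{2n\log(T+1)}{\lfloor T/k\rfloor}.$$

*If the flow is not unique, the solution may be chosen as any function of the training set and the initial pre-activations on it.*

The proof is in Appendix E.

## 5 Dynamics of Structural Inference

Let $\tau=\lambda t$. A prime on a time-dependent quantity denotes $d/d\tau$. Put

$$U=RA,\quad\hat W=W/R,\quad\phi(z)=\sigma(\hat Wz)/\sqrt m,\quad\varrho=\lambda n/R^2,\quad\omega=1+\eta,$$

so that $f=U\phi(z)$. For example $i$, let $c_i=(y_i-f_i)/\varrho$, and put $G=\sum_ic_i\phi(z_i)^\top$. The flow becomes

$$U'=G-\omega U,\qquad R^2(\ell_j'+\ell_j)=\sum_i\langle c_i,\partial_{\ell_j}f_i\rangle,\qquad\hat W'=\eta R^{-4}\sum_i\langle c_i,\partial_{\hat W}f_i\rangle.\tag{1}$$

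Since $f$ is unchanged by a common shift of the logits, $\sum_j\ell_j=0$ at all times. Using Frobenius norms, define

$$J=\varrho\|c\|^2+\omega\|U\|^2+R^2\|\ell\|^2,\qquad v^2=\|U'\|^2+R^2\|\ell'\|^2+R^4\|\hat W'\|^2/\eta.$$

Differentiating with (1) gives

$$J'=-2v^2-2\eta\big(\varrho\|c\|^2+R^2\|\ell\|^2\big)\le-2v^2.\tag{2}$$

Grokking is the fall of $J$ from order $n$ to order $1$. The next two lemmas hold under the hypotheses of Theorem 4.1, on an event of probability $1-o(1)$ defined in Appendix A.

**Lemma 5.1 (Distractor Lemma).** *There is $\tau_1\lesssim\varrho(0)\log(1/\varrho(0))$ with $J(\tau_1)\lesssim n$. Moreover:*

*(a) Up to $t_{\max}$, $\|U\|\lesssim\sqrt n$ and $\|\hat W-\hat W(0)\|\le m^{9/20}$.*

*(b) While $B\le K^{-2}$, $\max_j|\ell_j|\lesssim B$.*

*(c) While $B\le p^{1/10}$, the distractor logits have absolute value $O(p^{-1/5})$ and root mean square $O((B+1)/n)$.*

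**Lemma 5.2 (Equilibrium Lemma).** *There are $K_1,K_2\ge1$, depending only on the task, such that $J\le K_2$ at any time with $K_1\le B\le2K_1$ and $v^2\lesssim\eta n$.*

The second lemma rests on a cascade. An interaction $S$ is cheaper to learn than to memorize once $n\prod_{j\in S}w_j\gg1$. If $S\setminus j$ has been learned and $S$ has not, the residual pulls on position $j$ harder than normalization can resist. Heredity carries this argument from single tokens to the whole rule.

This supports the account of [2], with one difference. The threshold does not mark a loss of the ability to memorize, since it is the same for arbitrarily small $\lambda$. It is the norm at which memorizing becomes expensive enough to pay for moving the logits.

## 6 Discussion

Why does this Transformer wait? Its attention receives the correct signal from the start, but the signal is scaled by $R^{-2}$. Weight decay amplifies it until it beats the decay of the logits, and informative positions cross that threshold before any distractor does.

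**Limitations and Future Work.** The model is narrower than that of [2]. It uses square loss, position-specific embeddings, and attention scores that depend only on position. Generalization is proved only for polynomially small $\eta$, and the constants are not explicit. The hidden layer stays near its rescaled initialization up to $t_{\max}$, and we do not analyze its training beyond that time.

Every pattern occurs in the training set, so the theorem explains generalization to unseen sequences, not to unseen operand pairs. Non-hereditary tasks, such as parity with exactly uniform bits, are not covered. Equal learning rates, cross-entropy and content-dependent scores remain open.

## A Extended Formal Setup

A quantity is *negligible* if it is $O(T^{-a})$ with $a\to\infty$ as $C\to\infty$. We lose only finitely many fixed powers of $T$, so one choice of $C$ suffices. Up to $t_{\max}$, $\varrho\le nm^{-1/10}$ is negligible.

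Examples are indexed by $i,l$, and $i\in u$ means that example $i$ has pattern $u$. A tilde marks evaluation at a second time. Scalar functions act entrywise on matrices, and $\circ$ is the entrywise product. We write $\operatorname{avg}_j$ for the average over $j\in D$, and

$$\langle c,M\tilde c\rangle=\sum_{i,l}M_{il}\langle c_i,\tilde c_l\rangle,\qquad\|c\|_1=\sum_i\|c_i\|,\qquad g=\|G\|,$$

$$\zeta^2=\sum_{j\in D}w_j,\qquad w_S=\prod_{j\in S}w_j,\qquad b=\sum_a\mu(a)^2\in[1/V,1),\qquad\varepsilon=n^{-3/10}.$$

The pattern sums are $x(u)=\sum_{i\in u}c_i$. Their Hoeffding components under the *uniform* law are $x_S$.

### A.1 The Kernel

Let $\Gamma=\hat W(0)$, with rows $\Gamma_r$. For unit vectors, $\mathbb E\,\sigma(\Gamma_1z)\sigma(\Gamma_1\tilde z)=\kappa(\langle z,\tilde z\rangle)$, where [19]

$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{2\pi},\qquad\kappa'(t)=\frac{\pi-\arccos t}{2\pi},\qquad\kappa''(t)=\frac1{2\pi\sqrt{1-t^2}}.$$

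Thus $\kappa=\sum_d\kappa_dt^d$ with $\kappa_d\ge0$. On $[0,1]$, $\kappa'$ is $\frac12$-Hölder with values in $[\frac14,\frac12]$. For fixed $r\ge0$ and $t\in[0,1)$, these formulas give

$$\kappa^{(r)}(t)\gtrsim t,\qquad t(1-t)\kappa^{(r+1)}(t)\lesssim\kappa^{(r)}(t),\qquad\lim_{t\to1}\frac{(1-t)\kappa^{(r+1)}(t)}{\kappa^{(r)}(t)}=\big(r-\tfrac32\big)_+.\tag{3}$$

**Lemma A.1 (Width).** *With probability $1-o(1)$, the following holds for all $W^1,W^2$ within Frobenius distance $m^{9/20}$ of $\Gamma$, all nonzero $z^1,z^2$, and all choices of $\sigma'(0)$. We have $\|W^1\|_{\rm op}\lesssim\sqrt m$, and*

$$\frac1m\sum_r\sigma'(W_r^1z^1)\sigma'(W_r^2z^2)(W^1_r)^\top W^2_r-\mathbb E\big[\sigma'(\Gamma_1z^1)\sigma'(\Gamma_1z^2)\Gamma_1^\top\Gamma_1\big]$$

*is negligible.*

*Proof.* Take $z^1,z^2$ of unit length. Gaussian bounds give $\|\Gamma\|_{\rm op}\lesssim\sqrt m$ and $\max_r\|\Gamma_r\|^2\lesssim T\log m$. Slabs and intersections of two half-spaces have VC dimension $O(T)$. So the empirical means of their indicators, alone or multiplied by two coordinates of $\Gamma_r$, converge uniformly with error $T^{O(1)}m^{-1/3}$.

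At most a fraction $m^{-1/20}$ of the rows move by more than $m^{-1/40}$. Any other row can change its activation only if it lies in a slab $|\Gamma_rz|\le m^{-1/40}$. Hence a negligible fraction of the activations change, and Cauchy–Schwarz bounds the total change in the matrix. ∎

We use the lemma as follows. Give a sum or integral of terms $a\otimes\nabla\phi(z)\xi$ the *mass* $\sum\|a\|\|\xi\|$. Pairing two such expressions gives the infinite-width value, up to a negligible multiple of the product of their masses.

We have $\phi(z)=\nabla\phi(z)z$, and inputs with the same pattern are within $\sqrt2\zeta$ of each other. Integrating along segments from one representative of each pattern shows that $G$ has mass $O(\|x\|+\zeta\|c\|_1)$.

### A.2 The Data

Let $\xi_{ija}=\mathbf 1\{s_{ij}=a\}-\mu(a)$. By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$.

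- **(D1)** Each pattern $u$ occurs $(\nu(u)+o(1))n$ times.
- **(D2)** $|\sum_{i\in u}\xi_{ija}|\lesssim\sqrt{n\log T}$ for all $u$, $a$ and $j\in D$.
- **(D3)** For every product of at most four indicators $\mathbf 1\{s_{ij}=a\}$ from column $j$, the average over $j\in D$ is within $T^{-1/3}$ of its expectation.

We work on this event and that of Lemma A.1.

Call the logits *quiet* if $\max_{j\in D}|\ell_j|\le p^{-3/20}$ and $\operatorname{avg}_j\ell_j^2\le n^{-8/5}$. Let $(M_j)_{il}=\mathbf 1\{s_{ij}=s_{lj}\}$. For two times, define

$$Q_{il}=\langle z_i,\tilde z_l\rangle,\qquad\bar Q=\sum_{j\in I}\beta_j\tilde\beta_jM_j+b\zeta\tilde\zeta\,\mathbf 1\mathbf 1^\top,\qquad Q^\circ=\bar Q+(1-b)\zeta\tilde\zeta\,\mathrm{Id}.$$

The entries of $\bar Q$ depend only on the patterns.

**Lemma A.2 (Gram Matrix).** *If the logits are quiet at both times, then $\|Q-Q^\circ\|_F\lesssim\varepsilon\zeta\tilde\zeta$.*

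*Proof.* For $j\in D$, write $\beta_j\tilde\beta_j=\zeta\tilde\zeta(1+d_j)/|D|$. Then $\operatorname{avg}d_j^2\lesssim n^{-8/5}$ and $|\operatorname{avg}d_j|=\frac12\|\beta_D/\zeta-\tilde\beta_D/\tilde\zeta\|^2\lesssim n^{-8/5}$. With $\bar M=\mathbb EM_j=b\mathbf 1\mathbf 1^\top+(1-b)\mathrm{Id}$,

$$\frac{Q-Q^\circ}{\zeta\tilde\zeta}=\operatorname{avg}(M_j-\bar M)+\operatorname{avg}d_j(M_j-\bar M)+(\operatorname{avg}d_j)\bar M.$$

The first term is $O(nT^{-1/3})$ and the third is $O(n^{-3/5})$. Entries of $M_j$ on disjoint pairs are independent, so their $n^2\times n^2$ covariance matrix has operator norm $O(n)$. By (D3), its empirical version differs by $O(n^2T^{-1/3})$. The second term is therefore $O(n^{-4/5}\sqrt n)$. ∎

### A.3 Coercivity

Now take the two times equal. For a smooth function $F$, regard $F(\bar Q)$ as a matrix indexed by patterns. It acts on the uniform $S$-component as the scalar

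$$V^{k-|S|}w_S\,\mathbb EF^{(|S|)}(\Theta_S),\qquad\Theta_S=b\zeta^2+\sum_{j\in I}w_j\vartheta_j.\tag{4}$$

Here the $\vartheta_j$ are independent, uniform on $[0,1]$ for $j\in S$ and Bernoulli$(1/V)$ otherwise. To see this in one coordinate, note that $F(t+w\mathbf 1\{a=a'\})$ has eigenvalue $F(t+w)-F(t)$ on mean-zero vectors and $F(t+w)+(V-1)F(t)$ on constants. Apply this in each coordinate.

Let $\Lambda_S$ be (4) for $F=\kappa$, and let $\theta=\kappa(1)-\kappa(1-(1-b)\zeta^2)$. By (3) and $\mathbb E\Theta_S\ge1/V$,

$$\langle c,\kappa(Q^\circ)c\rangle=\sum_S\Lambda_S\|x_S\|^2+\theta\|c\|^2,\qquad\Lambda_S\gtrsim w_S,\qquad\theta\asymp\zeta^2.\tag{5}$$

**Lemma A.3 (Coercivity).** *Suppose the logits are quiet, $\|\hat W-\Gamma\|\le m^{9/20}$, and either $\zeta^2\ge\frac12$ or $J\lesssim n$. Then*

$$g^2\asymp\langle c,\kappa(Q)c\rangle\asymp\langle c,\kappa(Q^\circ)c\rangle,\qquad\|x\|+\zeta\|c\|_1\lesssim n^kg,\qquad\zeta^2\langle c,\kappa'(Q)c\rangle\lesssim g^2.$$

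*Proof.* If $J\lesssim n$, every example is fitted to within $o(1)$, and $f$ is $O(\sqrt n)$-Lipschitz in $z$. For each $j\in I$, two examples with different labels have patterns that differ only at $j$. Hence $w_j+\zeta^2\gtrsim1/n$.

Under either hypothesis, then, $\zeta^2\gtrsim1/n$ or $w_I\gtrsim n^{-k}$. With (5) and $\|x\|\le\sqrt n\|c\|$, this gives $\|x\|+\zeta\|c\|_1\lesssim n^k\langle c,\kappa(Q^\circ)c\rangle^{1/2}$. The errors from Lemmas A.1 and A.2 are thus a vanishing fraction of (5), which proves the first two claims.

For the third, $\Theta_S\in[b\zeta^2,1-(1-b)\zeta^2]$, so $\Theta_S(1-\Theta_S)\gtrsim\zeta^2$. By (3) and (4), the claim holds with $Q^\circ$ in place of $Q$. The diagonals of $Q$ and $Q^\circ$ agree, and $\kappa''\lesssim1/\zeta$ between their off-diagonal entries. So $\|\kappa'(Q)-\kappa'(Q^\circ)\|_F\lesssim\varepsilon$. ∎

## B Proof of the Distractor Lemma

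This appendix uses only $\eta\le1$. Consider the largest initial time interval on which $B\le p^{1/10}$ and the following hold:

- the logits are quiet;
- $\|\hat W-\Gamma\|\le m^{9/20}$;
- $\max_j|\ell_j|\le1$ whenever $B\le K^{-2}$.

We prove the lemma's bounds on this interval, with constants independent of $K$ and $C$. For large $K$ and $C$ they strictly improve all three conditions. By continuity, the interval extends to $B=p^{1/10}$.

### B.1 Fast Memorization

Let $\tau_1$ be the first time that $J\le n$ or $\varrho\|c\|^2\le J/2$. For $\tau\le\min(\tau_1,\frac12)$ we have $B<K^{-2}$. So $\zeta^2\ge\frac12$ and $g\gtrsim\|c\|$. Also $\|U\|^2\le2\varrho\|c\|^2$, and therefore

$$v\ge g-2\|U\|\gtrsim\sqrt{J/\varrho(0)}.$$

By (2), $J'\lesssim-J/\varrho(0)$ and $v\lesssim-\sqrt{\varrho(0)}\,(\sqrt J)'$. Since $J(0)=n/\varrho(0)$,

$$\tau_1\lesssim\varrho(0)\log(1/\varrho(0)),\qquad\int_0^{\tau_1}v\lesssim\sqrt n.$$

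Thus $\|U\|+R\|\ell\|\lesssim\sqrt n$ up to $\tau_1$, and $J(\tau_1)\lesssim n$. Afterwards (2) gives $J\lesssim n$ and $\int_{\tau_1}^\infty v^2\lesssim n$. In particular, Lemma A.3 applies throughout our interval.

Next, $\|\hat W'\|\le\sqrt\eta\,v/R^2$ and $\int_0^\tau\eta R^{-4}\le R(\tau)^{-4}$. Cauchy–Schwarz gives $\|\hat W-\Gamma\|\lesssim\sqrt n/R^2\le\sqrt n\,m^{2/5}$ up to $t_{\max}$. This proves (a).

For a function $a$ of time, define

$$\mathcal I[a](\tau)=\int_0^\tau e^{-\omega(\tau-\tilde\tau)}a(\tilde\tau)\,d\tilde\tau,$$

and let $\bar a$ be the same integral with $\omega$ replaced by $1$. Then $U=\mathcal I[G]$. Since $g\le v+2\|U\|$,

$$\bar v+\bar g\lesssim\sqrt n,\qquad\overline{g\bar g}\lesssim n.\tag{6}$$

### B.2 The Force on a Logit

Let $\psi$ be a feature map for the kernel $\kappa'(\langle z,\tilde z\rangle)$, and put

$$X_j=\beta_j\sum_ic_i\otimes\psi(z_i)\otimes e_{j,s_{ij}},\qquad Y_j=\mathcal I[X_j],\qquad F_j=\langle X_j,Y_j\rangle.$$

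The vector $\partial_{\ell_j}z_i=\beta_je_{j,s_{ij}}-w_jz_i$ is orthogonal to $z_i$ and has norm at most $\beta_j$. Substitute $U=\mathcal I[G]$ in (1) and apply Lemma A.1. Whenever $\beta_j\lesssim\zeta$, we get

$$R^2(\ell_j'+\ell_j)=F_j-w_j\mathcal N+(\text{negligible})\,g\bar g.\tag{7}$$

Here $\mathcal N=\mathcal I[\langle c,(Q\circ\kappa'(Q))\tilde c\rangle]$, integrated over the tilde time, does not depend on $j$.

While $B\le K^{-2}$, all $w_j\lesssim1/T$, so the right side of (7) is $O(ng\bar g/T)$. By (6), $|\ell_j|\lesssim n^2/(TR^2)=B$. This proves (b).

### B.3 The Mean Square of the Distractor Logits

For Hilbert-space vectors $q_i$, independence and (D3) give

$$\operatorname{avg}_j\Big\|\sum_i\xi_{ija}q_i\Big\|^4\lesssim\Big(\sum_i\|q_i\|^2\Big)^2+T^{-1/3}\Big(\sum_i\|q_i\|\Big)^4\lesssim\Big(\sum_i\|q_i\|^2\Big)^2.$$

Split the indicator in $X_j$ as $\mu(a)+\xi_{ija}$ and use Lemma A.3:

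$$\big(\operatorname{avg}_j\|X_j\|^4\big)^{1/2}\lesssim\frac{\zeta^2}T\big(\langle c,\kappa'(Q)c\rangle+\|c\|^2\big)\lesssim\frac{g^2}T.$$

Minkowski's and Hölder's inequalities then give $(\operatorname{avg}_jF_j^2)^{1/2}\lesssim g\bar g/T$.

To control $\mathcal N$, sum (7) over $D$ and use $\sum_D\ell_j=-\sum_I\ell_j$. This yields $\zeta^2|\mathcal N|\lesssim g\bar g+R^2(\|\ell'\|+\|\ell\|)$. For $j\in D$ we have $w_j\lesssim\zeta^2/T$, so integrating (7) with (6) gives

$$\ell_j=\overline{R^{-2}F_j}+O\Big(\frac n{TR^2}+\frac{\sqrt n}{TR}\Big)=\overline{R^{-2}F_j}+O\Big(\frac{B+1}n\Big).\tag{8}$$

The first term has root mean square $O(B/n)$. This proves the mean-square bound in (c).

### B.4 Examples with the Same Pattern Stay Alike

Let $c^\perp$ be $c$ minus its mean within each pattern. Choose Hilbert-space vectors $\phi_i^\circ(\tau)$ with two-time Gram matrix $\kappa(Q^\circ)$, and put $\Xi=\mathcal I[\sum_ic_i^\perp\otimes\phi_i^\circ]$. The matrix $\kappa(Q^\circ)$ preserves vectors that are constant on patterns. Hence

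$$\tfrac12(\|\Xi\|^2)'+\omega\|\Xi\|^2=\mathcal I[\langle c^\perp,\kappa(Q^\circ)\tilde c\rangle]=\langle c^\perp,f\rangle+O(\varepsilon g\bar g),$$

by Lemmas A.1–A.3. Labels are constant on patterns, so $\langle c^\perp,f\rangle=-\varrho\|c^\perp\|^2\le0$. By (6), $\|\Xi\|^2\lesssim\varepsilon n$.

Now choose vectors $\bar\psi_i(\tau)$, depending on $i$ only through its pattern, with Gram matrix $\kappa'(\bar Q)$. Put $Z_i=\mathcal I[\zeta c_i\otimes\bar\psi_i]$. Expanding the powers of $Q^\circ$ shows that

$$\kappa(Q^\circ)-(1-b)\zeta\tilde\zeta\,\mathrm{Id}\circ\kappa'(\bar Q)$$

is a positive semidefinite kernel in $(i,\tau)$. Therefore

$$\sum_i\|Z_i^\perp\|^2\lesssim\|\Xi\|^2\lesssim\varepsilon n.\tag{9}$$

### B.5 The Largest Distractor Logit

For $j\in D$, $\beta_j=\zeta(1+O(p^{-3/20}))/\sqrt{|D|}$. By Lemma A.3 and (6), the $e_{j,a}$-component of $\sqrt{|D|}\,Y_j$ is

$$\sum_i\xi_{ija}\,\mathcal I[\zeta c_i\otimes\psi(z_i)]+O\big(\sqrt n+p^{-3/20}n\big).$$

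Since $\kappa'$ is $\frac12$-Hölder, Lemma A.2 gives $\|\kappa'(Q)-\kappa'(\bar Q)\|_{\rm op}\lesssim\sqrt n$ for every pair of times. So the squared norm of the displayed sum is $\|\sum_i\xi_{ija}Z_i\|^2+O(n^{3/2})$.

The pattern means of $Z$ have norm $O(\bar g/\sqrt n)=O(1)$. By (D2), (9) and Cauchy–Schwarz, $\|\sum_i\xi_{ija}Z_i\|^2\lesssim n\log T+\varepsilon n^2$. Altogether,

$$\|Y_j\|^2\lesssim p^{-3/10}n^2/T.$$

Finally, $F_j=\frac12(\|Y_j\|^2)'+\omega\|Y_j\|^2$. Integrating by parts in (8) gives

$$|\ell_j|\lesssim Bp^{-3/10}+(B+1)/n\lesssim p^{-1/5}.$$

This completes (c). ∎

## C Proof of the Equilibrium Lemma

Consider any time with $1\le B\le\min(p^{1/10},\sqrt{\log T})$ and $v$ negligible. By Lemma 5.1, the logits are quiet and $J\lesssim n$. Hence $g\lesssim\sqrt n$ and $\zeta\|c\|_1\lesssim n$.

### C.1 The Equilibrium Equations

We claim that, up to negligible errors,

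$$\omega y=\kappa(Q)c,\qquad\omega R^2\ell_j=w_j\big\langle c,\big(\kappa'(Q)\circ(M_j-Q)\big)c\big\rangle.\tag{10}$$

Both follow from $\omega U=G-U'$, (1) and Lemma A.1 once $\|c\|$ is polynomially bounded. It therefore suffices to bound $\zeta$ from below.

If $\ell_j\le0$, then $\beta_j\lesssim\zeta/\sqrt T$. So $\beta_j\|c\|_1\lesssim n$, and the second equation already holds for this $j$. Its $M_j$ term is nonnegative by the Schur product theorem. Hence $\omega R^2\ell_j\ge-w_jN$ up to a negligible error, where $N=\langle c,(Q\circ\kappa'(Q))c\rangle$.

The function $\langle z,\tilde z\rangle\kappa'(\langle z,\tilde z\rangle)$ is bounded and Lipschitz on the sphere. So $N\lesssim\|c\|_1^2$, and also $N\lesssim\|c\|_1(\|x\|+\zeta\|c\|_1)$. Up to negligible errors, these give

$$\ell_j\gtrsim-B,\qquad\ell_j\gtrsim-\zeta n^kB.$$

If $\zeta<T^{-k-2}$, every logit is at least $-1/T$. The logits sum to zero, so all are at most $1$. That forces $\zeta^2\ge\frac12$, a contradiction.

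Thus $\zeta\ge T^{-k-2}$, which proves (10). It also follows that $|\ell_j|\lesssim\log T$ and $w_j\ge T^{-2k-6}$ for every $j$.

### C.2 Reduction to a Sequence

We show that there is $K_1$ such that, for large $T$, $B\ge K_1$ implies $g\le K_1$. Otherwise there is a sequence of states as above with $T,B,g\to\infty$. Pass to a subsequence on which $\zeta$ and $(w_j)_{j\in I}$ converge. Through §C.4, constants may depend on this sequence. Put

$$L=\{j\in I:w_j\to0\},\qquad H=I\setminus L.$$

If $L=\varnothing$, then all $\Lambda_S\gtrsim1$. So $g^2\lesssim\langle c,y\rangle+1\lesssim\|x\|+1\lesssim g+1$, which is impossible. Hence $L\ne\varnothing$.

Define the pattern functions $\pi=\sum_S\Lambda_Sx_S$ and $\rho=\omega y-\pi$. By (10) and Lemma A.2,

$$\theta c_i=\rho(u_i)+e_i,\qquad\|e\|\lesssim\varepsilon\theta\|c\|+\text{negligible}.\tag{11}$$

Since $\theta\|c\|\lesssim\sqrt n$, both $\rho$ and $\pi$ are bounded. In particular,

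$$\|x_S\|\lesssim1\quad\text{for }S\subseteq H.\tag{12}$$

### C.3 The Case $\zeta\to0$

Here $H\ne\varnothing$ and $\delta=1-\sum_{j\in H}w_j\to0$. Multiply all weights outside $H$ by $e^a$, and rescale those in $H$ to keep the total equal to $1$. Let a dot denote $d/da$ at $a=0$. Then $\sum_{j\in H}w_j(M_j-Q)=-(1-\delta)\dot Q$. The logits in $H$ are eventually positive, so summing (10) over $H$ gives

$$\langle c,(\kappa'(Q)\circ\dot Q)c\rangle\le o(1).\tag{13}$$

For pairs that agree on $H$, the matrix entry is $-(1-Q_{il})\kappa'(Q_{il})$, a Lipschitz function of $Q_{il}$. For all other pairs, $Q_{il}$ is bounded away from $1$. By Lemma A.2, the left side of (13) is therefore

$$\sum_S\dot\Lambda_S\|x_S\|^2+\dot\theta\|c\|^2+o(g^2).$$

We have $\dot\theta\gtrsim\theta$. The terms with $S\subseteq H$ are $O(1)$ by (12).

Let $r=|S\cap L|\ge1$. Derive (4) again, keeping finite differences in the coordinates of $H$:

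$$\Lambda_S=V^{|L|-r}w_{S\cap L}\sum_{E\subseteq H}a_E\,\mathbb E\,\kappa^{(r)}\Big(\sum_{j\in E}w_j+b\zeta^2+\sum_{j\in L}w_j\vartheta_j\Big).$$

The coefficients $a_E$ are constants, with $a_H=1$. For $E\ne H$, the argument stays away from $1$ and has derivative $O(\delta)$. For $E=H$, the argument $t$ tends to $1$ uniformly and satisfies $\dot t=-(1-t)$.

If $r=1$, the sum is bounded below by (5), and its derivative tends to zero by (3). If $r\ge2$, the term $E=H$ diverges, and its logarithmic derivative tends to $-(r-\frac32)$. The prefactor has logarithmic derivative $r$. Thus

$$\dot\Lambda_S/\Lambda_S\to\min(r,\tfrac32)\ge1.$$

The left side of (13) is then at least a positive multiple of $g^2$, minus $O(1)$. This is a contradiction.

### C.4 The Case $\zeta\gtrsim1$

Now $\Theta_S$ stays in a compact subinterval of $(0,1)$, so $\Lambda_S\asymp w_S$ and $\theta\asymp1$.

The matrix $M_j-Q$ is the derivative of $Q$ as $w$ moves toward the $j$th vertex of the simplex. For $j\in I$, (4) shows that the corresponding derivative of $\Lambda_S$ is $\mathbf 1\{j\in S\}\Lambda_S/w_j+O(w_S)$. That of $\theta$ is $O(1)$. So (10) and Lemma A.2 give

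$$\sum_{S\ni j}w_{S\setminus j}\|x_S\|^2\lesssim g^2+R^2(\ell_j)_+/w_j.\tag{14}$$

By (11) and (D1), up to negligible errors,

$$\|c\|\asymp\sqrt n\|\rho\|,\qquad\theta x(u)/n=\nu(u)\rho(u)+o(\|\rho\|).\tag{15}$$

We will use the following fact. For a family closed under subsets, the uniform components and the $\nu$-components indexed by that family span the same space.

**Step 1: every informative token is noticed.** Suppose $nw_j\to0$ along a subsequence, for some $j\in I$. For $S\ni j$, $\|\Lambda_Sx_S\|^2\lesssim w_Sg^2\to0$. So $P_{\{j\}}\pi\to0$, and heredity gives $\|P_{\{j\}}\rho\|\gtrsim1$.

By (15), $\|x_\varnothing\|+\|x_{\{j\}}\|\gtrsim n$, while $\|x_\varnothing\|\lesssim g\lesssim\sqrt n$. Also $w_j\asymp e^{2\ell_j}/T$, so $(\ell_j)_+/w_j\lesssim T$. Then (14) gives

$$n^2\lesssim n+R^2T=n+n^2/B,$$

contradicting $B\to\infty$. Hence $w_j\gtrsim1/n$. The last term of (14) is now $O(n^3\log T/T)=o(1)$, so

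$$w_{S\setminus j}\|x_S\|^2\lesssim g^2\quad\text{for all }j\in S.\tag{16}$$

**Step 2: the norm comes from memorization.** If $S$ meets $L$, (16) gives $\Lambda_S\|x_S\|^2=o(g^2)$. The other $S$ contribute $O(1)$ by (12). So (5) and (15) yield

$$g^2\asymp\|c\|^2\asymp n\|\rho\|^2.\tag{17}$$

In particular $\rho\ne0$, and negligible terms are $o(\|\rho\|)$.

**Step 3: the cascade.** Pass to a subsequence on which each $nw_S$ either diverges or stays bounded. Let

$$\mathcal S=\{S:nw_S\to\infty\},\qquad\mathcal S^+=\mathcal S\cup\{S\cup\{j\}:S\in\mathcal S,\ j\in I\}.$$

Both families contain $\varnothing$ and are closed under subsets.

By (16), (17) and $\|x_\varnothing\|\lesssim g$, we have $\|x_S\|=o(n\|\rho\|)$ for $S\in\mathcal S^+$. Then (15) gives

$$P_S\rho=o(\|\rho\|)\qquad(S\in\mathcal S^+).\tag{18}$$

A set $S\notin\mathcal S$ contains some $j\in L$. By (16) and (17), $\|\Lambda_Sx_S\|^2\lesssim w_j\,nw_S\|\rho\|^2=o(\|\rho\|^2)$. So $\pi$ is within $o(\|\rho\|)$ of the span of the components in $\mathcal S$, and

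$$P_S\rho=\omega P_Sy+o(\|\rho\|)\qquad(S\notin\mathcal S).\tag{19}$$

Since $\rho$ is bounded and $y$ is fixed, (18) and (19) force $P_Sy=0$ on $\mathcal S^+\setminus\mathcal S$. By heredity, a minimal $S\notin\mathcal S$ with $P_Sy\ne0$ would lie in $\mathcal S^+$. Hence $P_Sy=0$ for all $S\notin\mathcal S$.

Now (18) and (19) say that every component of $\rho$ is $o(\|\rho\|)$. This contradiction establishes $K_1$.

### C.5 Bounding $J$

Let $K_1\le B\le2K_1$, which lies in the range considered once $C$ and $T$ are large. Then $\|U\|\le g+v\lesssim1$, and $\varrho\|c\|^2$ is negligible. By Lemma 5.1(c) and §C.1,

$$R^2\|\ell\|^2\lesssim R^2TB^2/n^2+R^2\log^2T\lesssim B.$$

So $J\le K_2$. Enlarging $K$ or $C$ only restricts the states considered, so it does not affect $K_1$ or $K_2$. ∎

## D Proof of the Grokking Theorem

Talagrand's convex-distance inequality [20] has the following standard consequence. Let $F$ be convex and $1$-Lipschitz. If the tokens in a set $E$ are independent and the others are fixed, then

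$$\Pr\big(|F(z(s))-\operatorname{median}|\ge a\big)\le4\exp\Big(-\frac{a^2}{8\max_{j\in E}w_j}\Big).\tag{20}$$

Splitting $U$ by sign writes each coordinate of $f$ as a difference of two convex $O(\|U\|)$-Lipschitz functions of $z$.

**Memorization.** Take $t_{\rm mem}=\tau_1/\lambda$. From then until $t_{\max}$, $\mathcal L_{\rm train}\le\varrho J/n\lesssim\varrho$, which is negligible.

**Plateau.** The logit bound is Lemma 5.1(b). It gives $\max_jw_j\lesssim1/T$, so (20) yields $\operatorname{Var}(f)\lesssim n/T$. The claim follows from $\mathcal L_{\rm test}\ge(\sqrt{\operatorname{Var}y}-\sqrt{\operatorname{Var}f})^2$.

**Generalization.** The $\tau$-interval on which $K_1\le B\le2K_1$ has length $\log2/(2\eta)$, and $\int v^2\lesssim n$ over it. So it contains a time with $v^2\lesssim\eta n$. By Lemma 5.2 and (2), $J\le K_2$ from then on. Take $K^2\ge2K_1$, so that this covers all $t\ge t_+$.

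By Lemma 5.1(a), $f$ is then negligibly far from the class

$$\big\{s\mapsto U\sigma(\Gamma z(s))/\sqrt m:\ \|U\|^2\le K_2,\ \ell\in\mathbb R^T\big\}.$$

This class is uniformly bounded and independent of the data. Let $\epsilon\in\{\pm1\}^n$ be uniform. By Lemma A.1, the squared Rademacher complexity of each coordinate is at most

$$K_2n^{-2}\,\mathbb E\sup_w\epsilon^\top\kappa(Q)\epsilon+\text{negligible}.$$

The $d$th entrywise power of $Q=\sum_jw_jM_j$ is a convex combination of at most $T^d$ matrices $M=M_{j_1}\circ\dots\circ M_{j_d}$. Each is the indicator of an equivalence relation. Jensen's inequality over its classes gives $\mathbb E\exp(\epsilon^\top M\epsilon/4n)\le\sqrt2$. Therefore

$$\mathbb E\sup_w\epsilon^\top\kappa(Q)\epsilon\lesssim n\sum_d\kappa_d(1+d\log T)\lesssim n\log T,$$

because $\sum_dd\kappa_d=\kappa'(1)=\frac12$. Symmetrization, contraction and McDiarmid's inequality now give $\mathcal L_{\rm test}\le\mathcal L_{\rm train}+O(p^{-1/2})$ uniformly over the class, with probability $1-o(1)$.

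Resampling a token $j\in I$ changes $y$ by a positive constant in $L^2$, and changes $f$ by $O(\sqrt{w_j})$. For large $C$, the test-loss bound forces $w_j\ge\gamma$.

If $W$ is frozen, (2) continues to hold with $\eta=0$. These bounds then persist, as stated in Remark 4.2.

**Identification.** Lemma 5.1(c) gives $|\ell_j|\le1$ on $D$. Together with $w_j\ge\gamma$, this gives $e^{2\ell_j}\gtrsim T$ on $I$.

For each pattern, $\|\mathbb E[f\mid u]-y(u)\|^2\le\mathcal L_{\rm test}/\nu(u)\le1/100$ when $C$ is large. By (20) with $E=D$, every coordinate of $f$ is within $1/10$ of its conditional mean, except with probability $e^{-\Omega(T)}$. The largest coordinate is then the correct label. Decreasing $\gamma$ and increasing $K$ if necessary completes the proof. ∎

## E Proof of the Frozen-Attention Theorem

Let $\mathcal D$ be the training inputs, and let $\Pi$ project onto the span of $z_1,\dots,z_n$. The rows of the gradient of $\mathcal L_{\rm train}$ in $W$ lie in this span. Hence

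$$W(t)z=W(t)\Pi z+R(t)\,\Gamma(\mathrm{Id}-\Pi)z.$$

The pair $(A(t),W(t)\Pi)$ is a function of $(\mathcal D,\Gamma\Pi)$. Given these and a test sequence $s$, the last term is Gaussian with covariance $R(t)^2(1-\|\Pi z\|^2)\,\mathrm{Id}$.

So, given $\mathcal D$, the law of $f(s)$ depends on $s$ only through the overlap vector

$$\Omega(s)=\Big(\sum_j\mathbf 1\{s_j=s_{ij}\}\Big)_{i\le n}\in\{0,\dots,T\}^n.$$

Choose $\lfloor T/k\rfloor$ disjoint blocks of $k$ positions, one of them $I$. The blocks of $s$ are independent. Their mutual informations with $\Omega$ given $\mathcal D$ therefore sum to at most $n\log(T+1)$. These informations are equal, because permuting positions preserves both $\Omega$ and the law of $(\mathcal D,s)$. By data processing,

$$\mathrm I\big(y;f(s)\mid\mathcal D\big)\le\frac{n\log(T+1)}{\lfloor T/k\rfloor}.$$

Finally, Pinsker's inequality gives

$$\mathbb E\,\mathcal L_{\rm test}\ge\operatorname{Var}(y)-\mathbb E\big\|\mathbb E[y\mid f(s),\mathcal D]-\mathbb Ey\big\|^2\ge\operatorname{Var}(y)-2\,\mathrm I\big(y;f(s)\mid\mathcal D\big).\qquad∎$$
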